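# The Longest Lifetime of an Ordered State in Rate Networks with Linear Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The moment equations of Hasegawa's generalized rate model have ordered states that last forever. We determine how long such a state can survive in a finite network when the couplings are chosen in the best possible way. We treat real-valued rates with relaxation $-\lambda r$, gain $u/\sqrt{1+u^2}$, additive noise of strength $\beta>0$, and linear multiplicative noise of strength $\alpha$ with $0<\alpha^2<2\lambda$. The lifetime is the time for which one bit written in a bounded initial state remains readable.

Suppose that each of $N$ neurons has at least $K$ synapses that each carry at least a fraction $K^{-2}$ of its total absolute weight. Then the longest possible lifetime is
$$\exp\left[\Theta\left(\frac{N(\ln K)^2}{K}\right)\right],$$
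uniformly for $K_0\le K\le N/4$. The upper bound allows arbitrary signs, coupling strengths and constant inputs. It is attained by a diluted, balanced network of two excitatory and two inhibitory clusters.

For $M$ clusters with all-to-all couplings and equal size $n\ge\max(M,n_0)$, the longest lifetime is $N^{\Theta(M)}$. No choice of couplings gives the two-cluster Wilson-Cowan ensemble more than a polynomial lifetime. All constants depend only on $\lambda$, $\alpha$ and $\beta$.

**Contents**

1. Introduction
2. General neuron networks
3. Multiple neuron clusters
4. Discussion and conclusion

Appendix: Random wiring of four clusters

**Abbreviations**

AMM: augmented moment method; E-I: excitatory-inhibitory; VC: Vapnik-Chervonenkis

## 1. Introduction

A single neuron forgets its state within a short relaxation time. A network may remember for much longer by settling into one of several ordered states. Noise eventually removes a finite network from such a state, and one would like to know how much time is gained by adding neurons and synapses.

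For mean-field systems with light-tailed fluctuations, the familiar answer is a time exponential in the number $N$ of units. This has been studied for interacting diffusions [2, 3], for the stochastic Wilson-Cowan model [4] and for spiking neurons [5]. Heavy-tailed noise behaves differently. In a system of fixed dimension, the exit time is a power of the inverse noise amplitude [6], with an exponent set by the number of large jumps needed for the exit [7]. All these studies analyze a given system. The search for an architecture that best protects a bit goes back to the theory of unreliable components, where sparse expanding graphs are the main tool [8, 9].

Hasegawa [1] proposed a Langevin rate model with additive and multiplicative noises, and studied finite clusters with the augmented moment method (AMM). For an excitatory-inhibitory (E-I) pair of clusters, he found an ordered state whose critical coupling is lowered by multiplicative noise. He also noted that real couplings are neither local nor global, and left ensembles of many clusters for future work. Since the AMM equations are deterministic, they assign no lifetime to the ordered state.

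The same paper shows that linear multiplicative noise gives a single rate a power-law tail. A neuron can therefore make an excursion, which we call a *burst*, so large that it saturates all of its targets. The more synapses there are, the fewer bursts are needed to take over the network.

Our aim is to find the resulting limit on memory, and networks that reach it. Under the assumptions of Sec. 2.1, the longest lifetime $T$ is as follows.

| Wiring | Order of $\ln T$ |
|---|---|
| $M$ all-to-all clusters of size $n\ge\max(M,n_0)$ | $M\ln N$ |
| any wiring of connectivity $K$, with $K_0\le K\le N/4$ | $N(\ln K)^2/K$ |

The two logarithms in the second line have different origins. A burst has probability $K^{-O(1)}$, and about $(N/K)\ln K$ bursts suffice to reach every neuron. To attain the bound, a network must keep its bit even when all but a fraction $K^{-c}$ of its neurons receive a burst. We show that E-I balance makes this possible.

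The counting of large excursions is in the spirit of Refs. [6, 7], and the use of weak structure on a balanced background is known from balanced memory networks [10]. We are not aware of an earlier bound for this model that covers arbitrary wiring, or of a matching construction.

Section 2 states the results and proves the upper bounds. Section 3 gives the constructions, with one estimate on random matrices placed in the Appendix. Section 4 compares the results with the case of additive noise and lists their limitations.

## 2. General neuron networks

### 2.1 Rate model

We take the model of Ref. [1] with $F(r)=-\lambda r$ and $G(r)=r$, and allow arbitrary real couplings and constant inputs:
$$\frac{dr_i}{dt}=-\lambda r_i+H(u_i)+\alpha r_i\eta_i(t)+\beta\xi_i(t),\qquad i=1,\dots,N, \tag{1}$$
$$u_i=\sum_{j\ne i}w_{ij}r_j+I_i,\qquad H(u)=\frac{u}{\sqrt{1+u^2}}. \tag{2}$$
The $\eta_i$ and $\xi_i$ are independent Gaussian white noises in the Stratonovich sense. We set $w_{ii}=0$ and let the rates range over the real line. Throughout we assume
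$$\alpha>0,\qquad\beta>0,\qquad\nu\equiv\lambda-\alpha^2/2>0. \tag{3}$$
The last condition says that the equation for the mean rate in Ref. [1] has a positive relaxation rate. Equation (1) has the same law as the Itô equation
$$dr_i=[-\nu r_i+H(u_i)]\,dt+g(r_i)\,dW_i,\qquad g(r)=\sqrt{\alpha^2r^2+\beta^2}, \tag{4}$$
with independent Brownian motions $W_i$. All constants depend only on $\lambda,\alpha,\beta$. The positive constants $c$ and $C$ may change from line to line.

Let $P_t(r,\cdot)$ be the transition probability, and let $\|\cdot\|_{\rm TV}\in[0,1]$ be the total variation distance. The box $\mathcal B=[-1/\nu,1/\nu]^N$ contains every zero of the drift in Eq. (4). We define the **lifetime** by
$$T=\inf\left\{t:\ \|P_t(r,\cdot)-P_t(r',\cdot)\|_{\rm TV}\le\tfrac12\ \text{ for all }r,r'\in\mathcal B\right\}. \tag{5}$$
This distance does not increase with $t$. After time $T$, no measurement of the network identifies one of two equally likely initial states with probability above $3/4$.

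Write $J_i=\sum_j|w_{ij}|$. We use the following terms.

- Neuron $j$ is a **$Q$-input** of $i$ if $w_{ij}\ne0$ and $|w_{ij}|\ge J_i/Q$.
- A set $D$ is **$Q$-dominating** if every $i\notin D$ with $J_i>0$ has a $Q$-input in $D$.
- A network has **connectivity $K$** if every neuron has at least $K$ inputs that are $K^2$-inputs. Some condition on the weights is needed, since negligible synapses can be added to any network.
- An **$M$-cluster ensemble** is a network divided into $M$ clusters, in which $w_{ij}$ ($i\ne j$) depends only on the clusters of $i$ and $j$. This is the wiring of Eqs. (77) and (78) of Ref. [1].

**Theorem 1.** *Assume Eq. (3), and let $Q\ge2$. Every network with a nonempty $Q$-dominating set $D$ satisfies*
$$\ln T\le C\left(|D|\ln Q+\frac NQ\right). \tag{6}$$

**Theorem 2.** *Assume Eq. (3). Let $T^*(N,K)$ be the supremum of $T$ over networks of $N$ neurons with connectivity $K$. There is a constant $K_0$ such that, for all integers $K_0\le K\le N/4$,*
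$$c\,\frac{N(\ln K)^2}{K}\le\ln T^*(N,K)\le C\,\frac{N(\ln K)^2}{K}. \tag{7}$$
*The lower bound is attained with zero inputs, in-degrees between $K$ and $4K$, synapses of equal magnitude, and neurons that are each purely excitatory or purely inhibitory.*

**Theorem 3.** *Assume Eq. (3). Every $M$-cluster ensemble of $N\ge2$ neurons has $T\le N^{CM}$. There is a constant $n_0$ such that, for all $M\ge1$ and $n\ge n_0$, some ensemble of $M$ clusters of size $n$ has $T\ge n^{cM}$.*

### 2.2 Single-neuron property

Put
$$x=\operatorname{arsinh}(\alpha r/\beta),\qquad v=\cosh x=g(r)/\beta.$$
We write $r(x)$ for the inverse map and describe states in whichever coordinate is convenient. Note that $|r|\le Cv$ and $x^2\le2v$. Itô's formula turns Eq. (4) into
$$dx_i=f(x_i,H(u_i))\,dt+\alpha\,dW_i,\qquad f(x,h)=-\lambda\tanh x+\frac{\alpha h}{\beta\cosh x}. \tag{8}$$
The function $f$ is bounded and Lipschitz on $\mathbb R\times[-1,1]$. A *drive* is any progressively measurable process $h(t)\in[-1,1]$ used in place of $H(u_i)$.

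**(a) Moments.** Let $\mathcal L_h=f\partial_x+(\alpha^2/2)\partial_x^2$ and $1\le p<2\lambda/\alpha^2$. Then
$$\mathcal L_hv^p=pv^p\left[f\tanh x+\frac{\alpha^2}2\left(1+(p-1)\tanh^2x\right)\right].$$
As $|x|\to\infty$, the bracket tends to $-\lambda+p\alpha^2/2<0$, uniformly in $h$. Hence there are $c_p,b_p>0$ such that, for every drive,
$$\mathcal L_hv^p\le c_p(b_p-v^p),\qquad \mathrm E\,v(t)^p\le e^{-c_pt}v(0)^p+b_p. \tag{9}$$
Since $\mathcal L_hv=-\nu v+\lambda/v+(\alpha/\beta)h\tanh x$, we may take $c_1=\nu$. We enlarge $b_p$ so that $v^p\le b_p$ for $|r|\le1/\nu$.

**(b) Contraction.** Let $y$ and $z$ solve the single-neuron equation with the same noise and with drives $h$ and $h'$. The difference $\Delta=r(y)-r(z)$ obeys
$$d\Delta=(-\nu\Delta+h-h')\,dt+\gamma\Delta\,dW,$$
where $|\gamma|\le\alpha$ because $g$ is $\alpha$-Lipschitz. The stochastic exponential of $\int\gamma\,dW$ is a martingale, so variation of constants gives
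$$\mathrm E|\Delta(t)|\le e^{-\nu(t-t_0)}\mathrm E|\Delta(t_0)|+\int_{t_0}^te^{-\nu(t-t')}\,\mathrm E|h(t')-h'(t')|\,dt'. \tag{10}$$
From $|\sinh y-\sinh z|\ge2\sinh(|y-z|/2)$ we also have
$$(y-z)^2\le C|\Delta|. \tag{11}$$

### 2.3 Upper bound on the lifetime

We use the following form of Girsanov's theorem [11]. If $W$ is a Brownian motion and $e$ is progressively measurable, the law of $W+\int e\,dt$ has relative entropy at most $\frac12\mathrm E\int|e|^2dt$ with respect to Wiener measure.

The system (8) has additive noise and a smooth bounded drift, so its solution is a measurable function of the noise path. Consequently, if $X$ starts from $x$ and solves Eq. (8) with an additional drift $e$, then
$$\mathrm{Ent}\big(\mathrm{Law}\,X(\tau)\,\big|\,P_\tau(x,\cdot)\big)\le\frac1{2\alpha^2}\,\mathrm E\int_0^\tau\sum_ie_i^2\,dt. \tag{12}$$
We shall choose $e$ so that $X(\tau)$ does not depend on $x$. This is a coupling by change of measure, as in Ref. [12].

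Fix $D$ and $Q$ as in Theorem 1, and define
$$V=\sum_ka_kv(x_k),\qquad a_k=\frac1N+\frac{\mathbf 1_{k\in D}}{|D|}+\frac1N\sum_{i:J_i>0}\frac{|w_{ik}|}{J_i}.$$
Then $\sum_ka_k\le3$. Put
$$V_0=3b_1,\qquad\ell=\max(2,1/\nu)\ln Q,\qquad\tau=2\ell+1\le3\ell.$$
By Eq. (9),
$$P_\tau V\le V/4+V_0,\qquad V\le V_0\ \text{ on }\mathcal B. \tag{13}$$

**Lemma 1.** *There is a probability measure $\pi$ such that, whenever $V(x)\le8V_0$,*
$$\mathrm{Ent}\big(\pi\,\big|\,P_\tau(x,\cdot)\big)\le\mathcal H\equiv C\left(|D|\ln Q+N/Q\right).$$

*Proof.* We construct three processes from the same Brownian motions. Let $\Lambda=6(1+\alpha)\ell$.

The reference process $z$ has the neurons of $D$ in a burst:
$$z_j(t)=\Lambda+\alpha W_j(t)\qquad(j\in D).$$
For $i\notin D$, let $z_i$ start from $0$ and solve the single-neuron equation with the drive
$$h_i^*=H(U_i),\qquad U_i=I_i+\sum_{j\in D}w_{ij}\,r(z_j).$$
Let $\pi$ be the law of $z(\tau)$. It does not depend on $x$.

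The second process $y$ starts from $x$. For $j\in D$ we prescribe
$$y_j(t)=z_j(t)+(1-t/\ell)_+(x_j-\Lambda).$$
The other components solve Eq. (8) with their true drives $H(u_i(y))$.

The third process is $X=y+(t-2\ell)_+(z-y)$ for $0\le t\le\tau$. It starts from $x$ and ends at $z(\tau)$.

*Step 1: the bursts hide all other inputs.* We claim that, for $\ell\le t\le\tau$,
$$\sum_{i\notin D}\mathrm E\Big[|H(u_i(y))-h_i^*|+|H(u_i(X))-h_i^*|\Big]\le\frac{CN}{Q}. \tag{14}$$
We treat $X$; the argument for $y$ is the same. On this interval $X_j=z_j$ for $j\in D$, so
$$u_i(X)-U_i=\sum_{k\notin D}w_{ik}\,r(X_k).$$
For $k\notin D$, convexity gives $v(X_k)\le v(y_k)+v(z_k)$, and Eq. (9) then gives $\mathrm E\,v(X_k)\le v(x_k)+C$. By the last term in the definition of $a_k$,
$$\sum_{i\notin D,\ J_i>0}\frac{\mathrm E|u_i(X)-U_i|}{J_i}\le CN\,(V(x)+1)\le CN.$$
The expected number of $i\notin D$ with $|u_i(X)-U_i|>QJ_i$ is therefore at most $CN/Q$.

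For every other $i\notin D$, monotonicity of $H$ gives $|H(u_i(X))-h_i^*|\le\Theta_i(U_i)$, where
$$\Theta_i(u)=H(u+QJ_i)-H(u-QJ_i),\qquad0\le\Theta_i\le2,\qquad\int\Theta_i\,du=4QJ_i.$$
If $J_i=0$, this vanishes. Otherwise choose a $Q$-input $j\in D$ of $i$. The variable $z_j(t)$ is Gaussian with mean $\Lambda$ and variance between $\alpha^2$ and $3\alpha^2\ell$. It is independent of the other $z_k$ with $k\in D$. On $\{z_j\ge\Lambda/2\}$, the density of $r(z_j)$ is at most $Ce^{-\Lambda/2}$. Conditioning on those other $z_k$, we obtain
$$\mathrm E\,\Theta_i(U_i)\le2e^{-\Lambda^2/(24\alpha^2\ell)}+Ce^{-\Lambda/2}\,\frac{QJ_i}{|w_{ij}|}\le\frac CQ.$$
This proves Eq. (14).

*Step 2: the remaining neurons forget their initial values.* Equation (9) and $a_k\ge1/N$ give $\sum_{i\notin D}\mathrm E|r(y_i)-r(z_i)|\le CN$ at time $\ell$. Since $e^{-\nu\ell}\le1/Q$, Eqs. (10), (11) and (14) yield
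$$\sum_{i\notin D}\mathrm E(y_i-z_i)^2\le\frac{CN}Q\qquad(2\ell\le t\le\tau). \tag{15}$$

*Step 3: the cost.* The process $X$ solves Eq. (8) with an additional drift $e$. For $j\in D$,
$$|e_j|\le C+\mathbf 1_{t<\ell}\,|x_j-\Lambda|/\ell,\qquad\text{so}\qquad\int_0^\tau e_j^2\,dt\le C(\ell+v(x_j)).$$
Because $a_j\ge1/|D|$, the sum over $D$ is at most $C|D|\ln Q$.

For $i\notin D$, we have $e_i=0$ before time $2\ell$. During the last unit of time, the Lipschitz property of $f$ gives
$$|e_i|\le C\big(|y_i-z_i|+|H(u_i(y))-h_i^*|+|H(u_i(X))-h_i^*|\big).$$
The last two differences are at most $2$. Equations (14) and (15) thus bound the total cost of these neurons by $CN/Q$. The lemma follows from Eq. (12). ∎

*Proof of Theorem 1.* Suppose that $V(x),V(x')\le8V_0$, and write $P=P_\tau(x,\cdot)$ and $P'=P_\tau(x',\cdot)$. Lemma 1 and Jensen's inequality under $\pi$ give $\int\sqrt{dP\,dP'}\ge e^{-\mathcal H}$. By the Cauchy-Schwarz inequality,
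$$1-\|P-P'\|_{\rm TV}\ge\varepsilon\equiv\tfrac12e^{-2\mathcal H}.$$

We now follow the proof of Harris' theorem in Ref. [13]. For arbitrary $x,x'$, put
$$\Sigma=V(x)+V(x'),\qquad\theta=\frac{\varepsilon}{8V_0},\qquad d(x,x')=\mathbf 1_{x\ne x'}(1+\theta\Sigma).$$
Couple the two transitions maximally, and use Eq. (13). For $x\ne x'$ there are two cases.

- If $\Sigma\le8V_0$, the new expectation of $d$ is at most $1-\varepsilon+4\theta V_0=1-\varepsilon/2$.
- If $\Sigma>8V_0$, it is at most $1+\theta\Sigma/2\le(1-\varepsilon/4)(1+\theta\Sigma)$, because $\theta\Sigma\ge\varepsilon$.

Thus $\mathrm E\,d$ contracts by a factor $1-\varepsilon/4$ at each step. Since $d\le2$ on $\mathcal B\times\mathcal B$, the distance in Eq. (5) at time $k\tau$ is at most $2(1-\varepsilon/4)^k$. Hence $T\le7\tau/\varepsilon$, which gives Eq. (6). ∎

*Upper bound in Theorem 2.* We use the classical random construction of a dominating set [14]. Select each neuron independently with probability $(\ln K)/K$, and then add every neuron with no selected $K^2$-input. The resulting set is $K^2$-dominating, and its expected size is at most $N(1+\ln K)/K$. Apply Theorem 1 with $Q=K^2$. ∎

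*Upper bound in Theorem 3.* Let $D$ contain one neuron from each cluster. For $i\notin D$, the largest $|w_{ij}|$ is attained in $D$ and is at least $J_i/N$. Apply Theorem 1 with $Q=N$. ∎

## 3. Multiple neuron clusters

### 3.1 Equations of motion for clipped means

The population rate is unsuitable for very long times, since one burst can dominate it. We therefore clip the rates before averaging. The clipping is used only in the analysis and in the readout; the dynamics remains Eq. (1).

Fix $p$ and $s$ with
$$1<p<2\lambda/\alpha^2,\qquad1/p<s<1,$$
and put $C_*=2/(sp-1)$. For a large parameter $K$, let $A=K^s$, and call neuron $i$ *bursting* if $|r_i|>A$.

Choose a smooth odd function $\varphi_0$ with $0\le\varphi_0'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Set $\varphi(r)=A\varphi_0(r/A)$, so that $|\varphi(r)|\le\min(|r|,2A)$.

Divide the neurons into $M$ groups of equal size. Let $\mu_m(t)$ and $H_m(t)$ be the averages of $\varphi(r_i)$ and $H(u_i)$ over group $m$. Define $\hat\mu_m$ by
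$$\frac{d\hat\mu_m}{dt}=-\nu\hat\mu_m+H_m,\qquad\hat\mu_m(0)=\mu_m(0). \tag{16}$$

**Lemma 2.** *Let $K$ and $L$ exceed suitable constants, and let $M\le N/K$. Put $Y=NL/K$ and $t_*=e^{Y/4}$. For any network started in $\mathcal B$, the following hold for all $t\le t_*$ with probability at least $9/10$:*

*(i) at most $C_*Y/\ln K$ neurons are bursting;*

*(ii) $\sum_i|\varphi(r_i)|\le CNL$;*

*(iii) $M^{-1}\sum_m|\mu_m-\hat\mu_m|\le CL\sqrt{A/K}$.*

*Proof.* Write $v_i=v(x_i)$ and $\Psi=\sum_i\ln(1+v_i^p/K)$. For an integer $k\ge1$ and $t\le k$, define
$$\psi(t,x)=1+\frac{e^{c_p}}K\left[b_p+e^{-c_p(k-t)}(v^p-b_p)\right].$$
By Eq. (9), $(\partial_t+\mathcal L_h)\psi\le0$ for every $|h|\le1$. The noises are independent, so $\prod_i\psi(t,x_i)$ is a positive supermartingale, whatever the couplings are. It starts below $e^{CN/K}$, and it is at least $e^\Psi$ on $[k-1,k]$. The maximal inequality gives
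$$\Pr\Big(\sup_{[k-1,k]}\Psi\ge Y\Big)\le e^{CN/K-Y}. \tag{17}$$

Suppose that $\Psi\le Y$. For large $K$, a bursting neuron contributes at least $(\ln K)/C_*$ to $\Psi$, which gives (i). Moreover,
$$\sum_i\min(v_i^p,K)\le NL/\ln2. \tag{18}$$
Since $|\varphi|\le C\min(v^p,K)$, this gives (ii).

For (iii), Itô's formula gives
$$d\varphi(r_i)=[-\nu\varphi(r_i)+H(u_i)+\epsilon_i]\,dt+(\varphi'g)(r_i)\,dW_i.$$
Here $\epsilon_i=0$ unless $i$ is bursting, and
$$|\epsilon_i|\le CA,\qquad(\varphi'g)^2\le CA\min(v^p,K).$$
Stop the process when $\Psi$ reaches $Y$. Until then, (i) gives $N^{-1}\sum_i|\epsilon_i|\le CLA/K$.

Choose signs $\kappa_i=\pm1$ that are constant on each group, and consider the stopped martingale
$$\mathcal M=\frac1N\sum_i\kappa_i\int(\varphi'g)(r_i)\,dW_i.$$
By Eq. (18), its quadratic variation grows at rate at most $CAL/N$. Take $\eta=C'L\sqrt{A/K}$ with $C'$ large. The exponential martingale inequality gives
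$$\Pr\Big(\sup_{t\in[k-1,k]}|\mathcal M(t)-\mathcal M(k-1)|>\eta\Big)\le2e^{-Y}. \tag{19}$$

There are $2^M$ choices of signs and at most $2t_*$ relevant intervals. The events in Eqs. (17) and (19) therefore have total probability at most
$$2t_*\left(e^{CN/K}+2^{M+1}\right)e^{-Y},$$
which is below $1/10$ for large $L$.

Outside these events, integration by parts on each unit interval and a geometric sum give
$$\Big|\int_0^te^{-\nu(t-t')}\,d\mathcal M(t')\Big|\le C\eta\qquad(t\le t_*).$$
Subtracting Eq. (16) from the averaged Itô equation, we see that every signed average of the $\mu_m-\hat\mu_m$ is at most $C\eta+CLA/K$. Maximizing over the signs gives (iii). ∎

Both constructions below have $I_i=0$, so their law is symmetric under $r\mapsto-r$. Suppose that, from some initial state in $\mathcal B$, an odd function of the state is positive at time $t_*$ with probability at least $9/10$. From the opposite initial state, that probability is at most $1/10$. It follows that $T\ge t_*$. We call this the *sign criterion*.

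### 3.2 Diluted excitatory and inhibitory clusters

We now prove the lower bound in Theorem 2. We may assume that $4$ divides $N$: any remaining neurons can be given $K$ inputs and no outputs.

Take four clusters of equal size, labelled by $(\sigma,\zeta)\in\{\pm1\}^2$. The label $\sigma$ says whether a neuron is excitatory or inhibitory, and $\zeta$ is the pattern to be stored. Set
$$q=K^{-(1-s)/22},\qquad\text{so that}\qquad\sqrt{A/K}=q^{11}.$$
Independently for all ordered pairs, place a synapse from $j$ to $i$ with
$$\text{probability }\ \frac{2K}N\left(1+q^2\sigma_j\zeta_i\zeta_j\right)\qquad\text{and weight }\ \frac{\sigma_j}{q^4K}. \tag{20}$$
Excitatory neurons thus slightly prefer targets with the same $\zeta$, and inhibitory neurons slightly prefer the opposite $\zeta$.

We then delete the self-couplings. Any neuron whose in-degree lies outside $[K,4K]$ has its inputs replaced by $K$ arbitrary inputs from other neurons, with the weights of Eq. (20). The resulting network has connectivity $K$ and the other properties listed in Theorem 2.

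Define the signal and the imbalance by
$$S=\frac1N\sum_j\zeta_j\varphi(r_j),\qquad B=\frac1N\sum_j\sigma_j\varphi(r_j).$$
Put
$$c_0=\frac{1-s}{264\,C_*},\qquad n_b=\left\lceil C_*c_0\frac{N\ln K}K\right\rceil.$$
For large $K$, these choices give
$$\frac NK\le n_b\le2C_*c_0\frac{N\ln K}K,\qquad e^{-6Kn_b/N}\ge q. \tag{21}$$
Call a state *admissible* if at most $n_b$ neurons are bursting and $\sum_j|\varphi(r_j)|\le N(\ln K)^3$.

**Lemma 3.** *For $K_0\le K\le N/4$, some realization of the wiring has the following property. Every admissible state with $S\ge q^2$ and $|B|\le q^5$ satisfies*
$$\frac1N\sum_i\zeta_iH(u_i)\ge\frac q2,\qquad\Big|\frac1N\sum_i\sigma_iH(u_i)\Big|\le Cq^6. \tag{22}$$

The proof is in the Appendix. The lemma places no restriction on the positions, signs or sizes of the bursts. It holds because the bursts act almost equally on the four clusters, while the few neurons that receive no burst still respond to $S$.

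*Lower bound in Theorem 2.* Fix a wiring as in Lemma 3, and start from $r_i=\zeta_i/\nu$. Then $S(0)=1/\nu$ and $B(0)=0$. Apply Lemma 2 with $M=4$ and $L=c_0(\ln K)^2$.

On the event of that lemma, the state is admissible up to time $t_*$. Moreover, $S$ and $B$ differ by at most $q^{10}$ from the corresponding signed averages $\hat S$ and $\hat B$ of the $\hat\mu_m$.

Let $t_1$ be the first time at which $S\le q^2$ or $|B|\ge q^5$. For $t\le\min(t_1,t_*)$, Eqs. (16) and (22) give $\hat S\ge q/(2\nu)$ and $|\hat B|\le Cq^6$. For large $K$, it follows that
$$S\ge\frac q{2\nu}-q^{10}>q^2,\qquad|B|\le Cq^6+q^{10}<q^5.$$
By continuity, $t_1>t_*$. The sign criterion applied to $S$ yields
$$\ln T\ge\ln t_*=\frac{c_0}4\,\frac{N(\ln K)^2}K.\qquad∎$$

### 3.3 All-to-all clusters

For Theorem 3 we connect the clusters along an expander, following the idea of Refs. [8, 9].

We need the following fact. There is an absolute constant $d$ such that, for every $M$, some symmetric stochastic $M\times M$ matrix $\Pi$ has at most $d$ nonzero entries per column and satisfies
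$$\|\Pi z\|_2\le\tfrac1{20}\|z\|_2\qquad\text{whenever }\sum_mz_m=0. \tag{23}$$
Indeed, for fixed even $d_0\ge4$ and all large $M$, there are $d_0$-regular multigraphs on $M$ vertices whose nontrivial eigenvalues have modulus at most $2\sqrt{d_0-1}+1$ [15]. Take $d_0$ large and normalize the adjacency matrix. For the finitely many remaining $M$, take all entries equal to $1/M$ and enlarge $d$.

*Lower bound in Theorem 3.* For neuron $i$ of cluster $m$, set
$$u_{mi}=30\nu\Big[\frac{\Pi_{mm}}{n-1}\sum_{k\ne i}r_{mk}+\sum_{m'\ne m}\frac{\Pi_{mm'}}n\sum_kr_{m'k}\Big].$$
Start with all rates equal to $1/\nu$. Apply Lemma 2 with $K=n$ and $L=(\ln n)/(100\,d\,C_*)$, and work on its event. Equation (16) gives $|\hat\mu_m|\le1/\nu$.

Let $\bar\mu=M^{-1}\sum_m\hat\mu_m$, and consider a time $t\le t_*$ at which $\bar\mu\ge1/(2\nu)$. We discard three sets of clusters.

1. By Eq. (23), $\sum_m[(\Pi\hat\mu)_m-\bar\mu]^2\le M/(400\nu^2)$. Hence at most $M/25$ clusters have $(\Pi\hat\mu)_m<1/(4\nu)$.
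2. The matrix $\Pi$ does not increase the $\ell^1$ norm. By (iii), for large $n$, at most $M/100$ clusters have $|(\Pi\mu-\Pi\hat\mu)_m|>1/(8\nu)$.
3. By (i), at most $M/100$ clusters $m$ have $\Pi_{mm'}>0$ for a cluster $m'$ that contains a bursting neuron.

Every neuron in a remaining cluster has
$$u_{mi}\ge30\nu\left(\frac1{8\nu}-\frac{2A}{n-1}\right)\ge3$$
for large $n$. Therefore
$$\frac1M\sum_mH_m\ge0.94\,H(3)-0.06>\frac34.$$
By Eq. (16) and continuity, $\bar\mu\ge3/(4\nu)$ for all $t\le t_*$. Property (iii) then gives $\sum_m\mu_m(t_*)>0$. The sign criterion yields $T\ge e^{ML/4}=n^{cM}$. ∎

## 4. Discussion and conclusion

The multiplicative noise is responsible for these limits. To see this, take $\alpha=0$ and a single cluster with $w_{ij}=4\lambda/(N-1)$, $I_i=0$ and $r_i(0)=1/\lambda$. Write $r_i=\hat r_i+O_i$, where the $O_i$ are independent Ornstein-Uhlenbeck processes started at zero and $d\hat r_i/dt=-\lambda\hat r_i+H(u_i)$. Each average $(N-1)^{-1}\sum_{j\ne i}O_j$ is an Ornstein-Uhlenbeck process of variance $O(1/N)$. With high probability, all these averages stay above $-1/(4\lambda)$ for a time $e^{cN}$. During that time the inequality $\min_j\hat r_j\ge1/(2\lambda)$ is preserved, because it implies $u_i\ge1$ and $H(u_i)>1/2$. The sign criterion applied to $u_1$ gives $T\ge e^{cN}$.

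By Theorem 3, any fixed $\alpha$ allowed by Eq. (3), however small, reduces this lifetime to at most a power of $N$. The same upper bound holds for the E-I ensemble of Ref. [1]. Multiplicative noise makes its ordered state appear at a weaker coupling in the AMM, but the finite ensemble forgets which of the two opposite ordered states it started from within a time $N^C$. No tuning of $w_{EE}$, $w_{EI}$, $w_{IE}$ and $w_{II}$ avoids this, even if they are allowed to grow with $N$.

A change of wiring does help, and Theorem 2 says by how much. The best lifetime is $N^{\Theta(\ln N)}$ at $K=\lfloor N/4\rfloor$. It is stretched exponential when $K$ is a fractional power of $N$, and it is $e^{\Theta(N)}$ for fixed $K\ge K_0$. No wiring exceeds $e^{CN}$, as follows from Theorem 1 with $Q=2$ and $D$ equal to the whole network.

Our bounds determine $\ln T$ only up to constant factors. The values of $K_0$ and $n_0$ given by the proofs are large, so the results are scaling laws rather than numerical predictions for cortex. We have not treated $\alpha^2\ge2\lambda$, the noise $G(r)=r^{1/2}$, or a boundary condition that keeps the rates nonnegative.

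To summarize, the lifetime in this model is bounded in terms of the number of bursts needed to reach every neuron. Balanced diluted networks attain the resulting bound for a given connectivity, and expanders of large clusters attain it for a given number of clusters.

## Appendix: Random wiring of four clusters

We prove Lemma 3. Let $\tilde w$ be the random matrix of Eq. (20) before any deletion or replacement, and let $\omega_i$ be its rows. For an admissible state, write $r=\phi+y$ with $\phi_j=\varphi(r_j)$. The vector $y$ has at most $n_b$ nonzero entries. Equation (20) gives
$$\big((\mathrm E\tilde w)\phi\big)_i=\bar u_{\zeta_i},\qquad\bar u_\pm=2q^{-4}(B\pm q^2S). \tag{A1}$$

Each of Steps 1–3 concerns an event of the wiring alone. Its probability tends to one as $K\to\infty$, uniformly in $N\ge4K$.

*Step 1: the clipped inputs are close to their means.* We adapt a union bound used in Ref. [16]. Let $k=\lceil N(\ln K)^3/A\rceil$, so that $Kk\ge N$. The vector $\phi/(2A)$ lies in the convex hull of the vectors $z\in\{0,\pm1\}^N$ with at most $k$ nonzero entries.

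For such a $z$ and for $z'\in\{\pm1\}^N$, the quantity
$$q^4K\;z'\cdot(\tilde w-\mathrm E\tilde w)z$$
is a sum of independent centered variables bounded by $1$. Their total variance is at most $3Kk$. By Bernstein's inequality, the sum exceeds $a=5\sqrt{NKk}$ with probability at most
$$\exp\left(-\frac{a^2}{6Kk+2a/3}\right)\le e^{-2N}.$$
There are at most $6^N$ pairs $(z,z')$. With probability at least $1-(6e^{-2})^N$, all admissible states therefore satisfy
$$\frac1N\sum_i|\omega_i\cdot\phi-\bar u_{\zeta_i}|\le Cq^{-4}\sqrt{A/K}\,(\ln K)^{3/2}\le q^6. \tag{A2}$$

*Step 2: a law of large numbers that is uniform over the bursts.* We use the VC inequality [17, Theorem 12.5]. Suppose that a class of sets cuts out at most $\mathcal N$ subsets of any $n$ points. For $n$ independent, identically distributed samples, the probability that some empirical frequency has error above $a$ is then at most $8\mathcal Ne^{-na^2/32}$.

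Within a cluster, the $n=N/4$ rows are independent, and their common law depends only on $\zeta$. Consider the half-spaces $\{\omega:\omega\cdot y>\theta\}$, where $\theta$ is real and $y$ has at most $n_b$ nonzero entries. For a fixed support, their VC dimension is at most $n_b+1$. Sauer's lemma [17, Chapter 13] and Eq. (21) give
$$\mathcal N\le\binom N{n_b}\left(\frac{eN}{n_b+1}\right)^{n_b+1}\le\exp\left(\frac{CN(\ln K)^2}K\right).$$
Take $a=q^6$. Since $q^{12}\ge K^{-6/11}$, the failure probability tends to zero.

Now use $H(u)=-1+\int H'(\theta)\mathbf 1_{u>\theta}\,d\theta$ and $\int H'=2$. We obtain, in each of the four clusters,
$$\Big|\frac4N\sum_{i\in(\sigma,\zeta)}H(u+\omega_i\cdot y)-\mathrm E\,H(u+Z_\zeta)\Big|\le2q^6 \tag{A3}$$
for all real $u$ and all such $y$. Here $Z_\zeta=\omega\cdot y$, where $\omega$ is a fresh row with label $\zeta$.

*Step 3: the corrections to the wiring are negligible.* After the diagonal is deleted, each in-degree has mean between $2K-1$ and $2K$. By Chernoff's bound, it lies outside $[K,4K]$ with probability at most $2e^{-cK}$. By Markov's inequality, at most $q^6N$ rows are replaced, with probability tending to one.

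Deleting a self-coupling changes the input of a non-bursting neuron by at most $A/(q^4K)=q^{18}$. The bursting neurons number at most $n_b\le q^6N$.

*Step 4: comparison of the clusters.* Fix a realization for which Steps 1–3 hold. The function $H$ is $1$-Lipschitz and bounded by $1$. Equations (A2) and (A3) and Step 3 thus show that the mean drive of cluster $(\sigma,\zeta)$ satisfies
$$|H_{\sigma\zeta}-h_\zeta|\le Cq^6,\qquad h_\zeta=\mathrm E\,H(\bar u_\zeta+Z_\zeta). \tag{A4}$$
Since $h_\zeta$ does not depend on $\sigma$, the second inequality in Eq. (22) follows.

For the first inequality, the assumptions $S\ge q^2$ and $|B|\le q^5$ give $\bar u_+\ge1$ and $\bar u_-\le-1$ in Eq. (A1). Coupling the two kinds of rows entry by entry on the support of $y$ gives
$$\|\mathrm{Law}\,Z_+-\mathrm{Law}\,Z_-\|_{\rm TV}\le4q^2Kn_b/N\le Cq^2\ln K.$$
Because $3K/N\le3/4$, Eq. (21) also gives
$$\Pr(Z_+=0)\ge(1-3K/N)^{n_b}\ge e^{-6Kn_b/N}\ge q.$$
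The difference $H(\bar u_++Z_+)-H(\bar u_-+Z_+)$ is always nonnegative, and it is at least $\sqrt2$ when $Z_+=0$. Hence
$$h_+-h_-\ge\sqrt2\,q-Cq^2\ln K.$$
By Eq. (A4),
$$\frac1N\sum_i\zeta_iH(u_i)\ge\frac{h_+-h_-}2-Cq^6\ge\frac q2$$
for large $K$. ∎
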